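# Risk and resampling under an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian model averages have good frequentist properties when the parameter is held fixed. We determine which priors share these properties. In linear regression with a completely arbitrary prior, we show that at prior-almost every parameter the normalized risk of the posterior mean converges if and only if the posterior mean is root-$n$ consistent and the paired bootstrap is consistent for it. Asymptotic normality and the Bernstein–von Mises property are equivalent to the same condition, and the limit of the risk is always an integer. Each property holds exactly when the prior, magnified near the parameter, resembles Lebesgue measure on a subspace. If the posterior mean has any limiting distribution almost everywhere, then the prior is a mixture over countably many Lipschitz submodels. The result on risk is a statistical counterpart of the density theorems of Marstrand and Preiss.

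## Contents

1. Introduction
2. Priors and their tangents
3. Risk profile of Bayes estimators
4. Bayes estimators and the bootstrap
5. Some examples
6. Discussion and conclusions

## 1. Introduction

A Bayesian who is unsure which regression model to use puts a prior on each candidate and averages. This amounts to one prior on the full parameter space, with part of its mass on sets of lower dimension. By uniform frequentist criteria such procedures are disappointing. Consistent averaging cannot attain the minimax rate [18], and the distributions of selected or averaged estimators cannot be estimated uniformly [10, 14].

Chatterjee and Mukhopadhyay [4] argued for holding the parameter fixed instead. They showed that a two-model Bayesian average then has bounded normalized risk, and they constructed another, non-Bayesian, average that can be bootstrapped. They regarded risk and resampling as separate problems, and closed with two questions. When does the bootstrap recover the frequentist behavior of a Bayesian model average? When can weights like theirs be read as posterior probabilities?

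The available answers assume a particular structure for the prior. Bernstein–von Mises and oracle theorems are known for mixtures over regular submodels [3, 8], and non-Gaussian limits are known at boundary points [2]. The bootstrap criteria of [1, 6] are conditions on an estimator, and do not identify the priors that satisfy them. The closest work on general priors is that of Wu and Verdú [17]. They study the normalized risk *integrated* against the prior, find its limit for mixtures of discrete and absolutely continuous priors, and observe oscillation for the Cantor prior. We know of no earlier result that deduces the form of the prior, or the distribution of the estimator, from convergence of the risk.

Here nothing is assumed about the prior, except that it does not change with the sample size. The first part of the paper concerns risk. The normalized risk at a point is bounded exactly when the prior is doubling there. Our main result, Theorem 3.1, says that at prior-almost every point where this risk *converges*, the prior is locally flat and the limit is its dimension. A limiting risk of $3/2$, for instance, can occur only on a set of prior probability zero.

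The second part concerns resampling. At every point, local flatness is necessary and sufficient for bootstrap consistency, for asymptotic normality and for the Bernstein–von Mises property, all at the root-$n$ rate. Hence, almost everywhere, convergence of one sequence of mean squared errors implies all three. We also show that model averages, broadly understood, are the only priors whose posterior means have limiting distributions almost everywhere.

The model for Theorem 3.1 comes from geometric measure theory. Suppose $\rho^{-r}\mu(B(x,\rho))$ has a positive finite limit as $\rho\downarrow0$ for $\mu$-almost all $x$. Marstrand [11] proved that $r$ is an integer, and Preiss [15] that $\mu$ is rectifiable; see [5] for an exposition. These theorems do not apply here, since the risk is a nonlinear functional of the prior. We do borrow Preiss's plan: tangent measures, a quadric obtained at infinity, an eigenvalue argument and connectedness. The use of analyticity follows [9]. Two ingredients are new. An information inequality replaces Preiss's trace identity, and a Liouville theorem for a quadratic equation replaces his higher moment calculations.

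Section 2 sets up the framework. Risk is treated in Section 3 and the bootstrap in Section 4. Section 5 returns to the questions of [4] and gives further examples, and Section 6 lists some open issues.

## 2. Priors and their tangents

We use the regression model of [4], with any fixed number $d$ of covariates:
$$Y_i=x_i^T\theta+e_i,\qquad i=1,\dots,n. \tag{2.1}$$
The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The design is non-random, and $Q_n=n^{-1}\sum x_ix_i^T$ tends to a positive definite matrix $Q$. After a linear change of variables we may take $\sigma=1$ and $Q=I$. We consider only $n$ large enough that $I/2\le Q_n\le 2I$.

Let $\Pi$ be any Borel probability measure on $\mathbb R^d$, and let $\hat\theta_n$ be the posterior mean. Its normalized risk is
$$R_n(\theta)=nE_\theta|\hat\theta_n-\theta|^2 .$$
In the original coordinates this is $n\sigma^{-2}E_\theta(\hat\theta_n-\theta)^TQ(\hat\theta_n-\theta)$.

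Throughout, $Z\sim N(0,I)$, $B(x,\rho)$ is a closed ball, $P_V$ is the orthogonal projection on $V$, and $C$ is a generic constant. The bounded Lipschitz distance is $d_{BL}$. The magnification of a measure $\nu$ around $x$ is $\nu_{x,\rho}(A)=\nu(x+\rho A)$. For a nonzero measure $\nu$ of polynomial growth, put
$$\Lambda_\nu(z)=\log\int e^{z\cdot h-|h|^2/2}\,\nu(dh),\qquad m_\nu=\nabla\Lambda_\nu,\qquad R(\nu)=E|m_\nu(Z)|^2 .$$
Thus $R(\nu)$ is the risk at the origin of the posterior mean for one normal observation. With $Z_n=n^{-1/2}\sum x_ie_i\sim N(0,Q_n)$, Bayes' formula gives
$$\sqrt n(\hat\theta_n-\theta)=\nabla\Lambda_n(Z_n),\qquad \Lambda_n(z)=\log\int e^{z\cdot h-h^TQ_nh/2}\,\Pi_{\theta,1/\sqrt n}(dh). \tag{2.2}$$

We write $\nu_j\to\nu$ for vague convergence together with a common bound $\nu_j(B(0,K))\le CK^C$ for $K\ge1$. In that case every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_j$.

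**Lemma 2.1.** *Let $\nu_j\to\nu\neq0$ and $A_j\to I$, and put $\Lambda_j(z)=\log\int e^{z\cdot h-h^TA_jh/2}\nu_j(dh)$. Then $\Lambda_j\to\Lambda_\nu$ locally uniformly with all derivatives, and the corresponding posterior measures converge weakly whenever $z_j\to z$. For large $j$,*
$$|\Lambda_j(z)|\le C(1+|z|^2),\qquad |\nabla\Lambda_j(z)|\le C(1+|z|).$$

*Proof.* For large $j$ the integrand is at most $\exp(2|z|^2-|h|^2/8)$. The growth bound therefore controls the tails, which gives the convergence statements and the upper bound on $\Lambda_j$. Some fixed ball has $\nu_j$-mass bounded away from zero, so $\Lambda_j(z)\ge-C(1+|z|)$. The gradient bound follows by convexity. $\square$

A *tangent* of a measure $\mu$ at $x$ is a nonzero vague limit of $c_j\mu_{x,\rho_j}$, where $c_j>0$ and $\rho_j\downarrow0$. The prior is *doubling at* $\theta$ if there is a $D$ with
$$\Pi(B(\theta,2\rho))\le D\,\Pi(B(\theta,\rho))\quad\text{for all }\rho>0 .$$
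At such a point the measures $\Pi_{\theta,\rho}/\Pi(B(\theta,\rho))$ have a common growth bound. Every sequence of radii tending to zero then has a subsequence along which they converge. The limits contain the origin in their supports, and their positive multiples are exactly the tangents. Every tangent arises along a subsequence of the radii $n^{-1/2}$.

A measure is *flat* if it is a positive multiple of Lebesgue measure on a linear subspace $V$, where $V=\{0\}$ is allowed. Then $m_\nu(z)=P_Vz$ and $R(\nu)=\dim V$. We call $\Pi$ *flat at $\theta$, of dimension $k$*, if it is doubling at $\theta$ and all its tangents there are flat of dimension $k$. The subspace may depend on the tangent.

We use three facts from [12, Corollary 2.14, Theorem 14.16 and Lemma 14.6].

- **(T1)** For a Borel set $K$, $\Pi(B(\theta,\rho)\setminus K)/\Pi(B(\theta,\rho))\to0$ as $\rho\downarrow0$, for $\Pi$-almost all $\theta\in K$.
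- **(T2)** For $\Pi$-almost all $\theta$, if $\nu$ is a tangent of $\Pi$ at $\theta$ and $x\in\operatorname{supp}\nu$, then every tangent of $\nu$ at $x$ is a tangent of $\Pi$ at $\theta$.
- **(T3)** If $\mu'\ll\mu$ are Radon measures, they have the same tangents at $\mu'$-almost every point.

## 3. Risk profile of Bayes estimators

We first find all priors for which the pointwise bound of [4, Proposition 3.1] holds.

**Proposition 3.1.** *For every $\theta$, the following are equivalent:* (i) *$R_n(\theta)$ is bounded;* (ii) *$\sqrt n(\hat\theta_n-\theta)$ is tight under $\theta$;* (iii) *$\Pi$ is doubling at $\theta$.*

*Proof.* Under (iii), every subsequence has a further subsequence along which $R_n(\theta)\to R(\nu)<\infty$ for a tangent $\nu$, by (2.2) and Lemma 2.1. This gives (i), and (i) implies (ii).

Assume (ii). Consider the $2d$ unit balls centered on the coordinate axes at distance $2\sqrt d$ from the origin. The vector $Z_n$ falls in each with probability bounded away from zero. Hence, for large $n$, each ball contains a point $z$ with $|\nabla\Lambda_n(z)|\le C$. By convexity $\Lambda_n(z)-\Lambda_n(0)\le C$ at these points, and for every $h$ one of them satisfies $z\cdot h\ge|h|$.

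So $e^{|h|}$ has bounded expectation under the probability measure proportional to $e^{-h^TQ_nh/2}\Pi_{\theta,1/\sqrt n}(dh)$. That measure therefore gives mass at least $1/2$ to a fixed ball $B(0,K)$, and
$$0<\Pi(B(\theta,2K/\sqrt n))\le 2e^{4K^2}\,\Pi(B(\theta,K/\sqrt n)).$$
The ratio of consecutive radii tends to one, so (iii) follows. $\square$

Convergence of the risk is far more restrictive than boundedness. Call a nonzero measure $\nu$ of polynomial growth an *equalizer of value $r$* if
$$R(\nu_{x,\rho})=r\quad\text{for all }x\in\operatorname{supp}\nu\text{ and all }\rho>0 .$$
Its posterior mean has the same normalized risk at all points of the support and all noise levels. We shall show that convergence of the risk makes the tangents equalizers, and then that these equalizers are flat.

Define $H(x,\rho)=E\Lambda_{\nu_{x,\rho}}(Z)$. Direct substitution gives
$$H(x+\rho y,\rho)=E\Lambda_{\nu_{x,\rho}}(y+Z)-|y|^2/2 . \tag{3.3}$$
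Write $\langle\cdot\rangle$ for posterior expectation given $Z$ under the prior $\nu_{x,\rho}$. Differentiation gives $\rho\,\partial_\rho H=E\langle|h|^2-Z\cdot h\rangle$, and Gaussian integration by parts gives $E\,Z\cdot\langle h\rangle=E(\langle|h|^2\rangle-|\langle h\rangle|^2)$. Therefore
$$\rho\,\partial_\rho H(x,\rho)=R(\nu_{x,\rho}). \tag{3.4}$$
This is the known identity between quadratic risk and relative entropy [7, 16].

**Lemma 3.1.** *Let $\nu$ be an equalizer of value $r$, with support $S$.*

(a) *There is a constant $c$ such that, for all $x\in S$ and $\rho>0$, $H(x,\rho)=c+r\log\rho$ and*
$$e^{-\sqrt{dr}}\le e^{-c}\rho^{-r}\int e^{-|h-x|^2/(2\rho^2)}\nu(dh)\le1 . \tag{3.5}$$

(b) *The class $\mathcal E(r,c)$ of equalizers with value $r$, constant $c$ and the origin in their support is sequentially compact. It contains $\rho^{-r}\nu_{x,\rho}$ for all $x\in S$ and $\rho>0$.*

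(c) *The function $H(\cdot,1)$ is real analytic. Suppose $S$ lies in a linear subspace $V$. If $H(\cdot,1)$ is constant on $V$, or if $\dim V=r$, then $\nu$ is a multiple of Lebesgue measure on $V$.*

*Proof.* (a) By (3.4), $H(x,\rho)=c(x)+r\log\rho$ on $S$. By (3.3) and convexity,
$$H(x+\rho y,\rho)-H(x,\rho)\ge-\sqrt r\,|y|-|y|^2/2,\qquad x\in S.$$
Take $y=(x'-x)/\rho$ with $x'\in S$ and let $\rho\to\infty$. This gives $c(x')\ge c(x)$, so $c(\cdot)$ is constant. For $\Lambda=\Lambda_{\nu_{x,\rho}}$, convexity also gives
$$\Lambda(0)\le E\Lambda(Z)\le\Lambda(0)+E\,Z\cdot\nabla\Lambda(Z)\le\Lambda(0)+\sqrt{dr},$$
which is (3.5).

(b) By (3.5), $\nu(B(x,\rho))\le e^{c+1/2}\rho^r$ for $x\in S$. Thus every sequence in $\mathcal E(r,c)$ has a convergent subsequence. The limit satisfies (3.5) at $x=0$ for all $\rho$, so the origin is in its support. By Lemma 2.1 it is an equalizer with the same $r$ and $c$. The last assertion follows from the definitions.

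(c) By (3.3), $H(\cdot,1)$ is a quadratic plus the Gaussian convolution of a function of quadratic growth, so it is analytic. Put $p(z)=\int e^{-|z-h|^2/2}\nu(dh)$. For $y\in V$,
$$H(y,1)=\tfrac12\dim V+E\log p(y+P_VZ).$$
Gaussian convolution is injective on tempered distributions on $V$. So if $H(\cdot,1)$ is constant on $V$, then so is $p$, and a second use of injectivity identifies $\nu$. If $\dim V=r$, the bound $\nu(B(x,\rho))\le C\rho^r$ shows that $S$ has positive Lebesgue measure in $V$. An analytic function that is constant on $S$ is then constant on $V$. $\square$

**Proposition 3.2.** *Let $A$ be the set where $R_n(\theta)$ has a finite limit $r(\theta)$. For $\Pi$-almost all $\theta\in A$, every tangent at $\theta$ is an equalizer of value $r(\theta)$, and at least one tangent is flat. In particular $r(\theta)\in\{0,1,\dots,d\}$.*

*Proof.* By the theorems of Egorov and Lusin, almost all of $A$ is covered by countably many compact sets $K\subset A$ on which $r$ is continuous and $R_n\to r$ uniformly. Take $\theta\in K$ at which (T1) and (T2) hold. By Proposition 3.1, $\Pi$ is doubling there.

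Let $\nu$ be a tangent along radii $\rho_j$, and let $x\in\operatorname{supp}\nu$. For each $\epsilon>0$, the ball $B(\theta+\rho_jx,\epsilon\rho_j)$ eventually has mass at least a fixed multiple of $\Pi(B(\theta,\rho_j))$. By (T1) and doubling it eventually meets $K$. Hence there are $\theta_j\in K$ with $(\theta_j-\theta)/\rho_j\to x$. Given $\rho>0$, put $n_j=\lfloor(\rho\rho_j)^{-2}\rfloor$. Then (2.2) and Lemma 2.1 give
$$R(\nu_{x,\rho})=\lim_j R_{n_j}(\theta_j)=r(\theta).$$

Now choose a tangent $\nu$ whose support $S$ spans a subspace $V$ of least possible dimension. The analytic function $H(\cdot,1)-c$ on $V$ vanishes on $S$. Suppose it is not identically zero, and choose $x\in S$ where its order of vanishing $\ell\ge1$ is smallest. Some derivative $g$ of order $\ell-1$ then vanishes on $S$ and has nonzero gradient at $x$, all derivatives being taken within $V$.

Tangents of $\nu$ at $x$ exist by Lemma 3.1(b), and they lie in $V\cap\nabla g(x)^\perp$. By (T2) they are tangents of $\Pi$ at $\theta$, contrary to the choice of $V$. So $H(\cdot,1)$ is constant on $V$, and $\nu$ is flat by Lemma 3.1(c). Its value is $\dim V$. $\square$

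It remains to pass from one flat tangent to all tangents. For this we must exclude equalizers that look flat from far away but are not flat. Their displacement from a plane will satisfy the equation in the next lemma. Let $T_s$ denote convolution with $N(0,sI_k)$ on $\mathbb R^k$, where $k\ge1$.

**Lemma 3.2.** *Let $u:\mathbb R^k\to\mathbb R^p$ and $q:\mathbb R^k\to\mathbb R$ be bounded and measurable, and put*
$$F_s=T_s|T_su|^2-2u\cdot T_{2s}u+q .$$
*Suppose that, whenever $0<s<t$,*
$$T_{2(t-s)}F_s=(s/t)F_t\quad\text{almost everywhere.} \tag{3.6}$$
*Then, almost everywhere, $u$ is constant and $q=|u|^2$.*

*Proof.* We may assume $|u|\le1$. No constant below depends on $u$. Letting $s\downarrow0$ in (3.6) gives $T_{2t}(q-|u|^2)=0$, so $q=|u|^2$. Thus $F_s=F_s[u]$ is a quadratic expression in $u$, with $F_0=0$. Put $N=k+1$ and
$$G_s[u]=\sum_{j=0}^{2N}(-1)^j\binom{2N}{j}T_{2(2N-j)s}F_{js}[u].$$
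By (3.6), $T_{2(2N-j)s}F_{js}=\frac{j}{2N}F_{2Ns}$. Since $\sum_j(-1)^j\binom{2N}{j}j=0$, we have $G_s[u]=0$. We show that this identity makes $u$ smooth.

For $y\in L^2$ and $\phi\in C_c^\infty$, Fourier transformation gives
$$\int\phi\,\big\{G_s[y]+|(I-T_{2s})^Ny|^2\big\}=C\iint\Psi(\sqrt s\,\xi,\sqrt s\,\eta)\,\hat\phi(-\xi-\eta)\,\hat y(\xi)\cdot\hat y(\eta)\,d\xi\,d\eta . \tag{3.7}$$
Here, with $a=e^{-|\xi|^2}$, $b=e^{-|\eta|^2}$ and $z=e^{-|\xi+\eta|^2}$,
$$\Psi(\xi,\eta)=(z-\sqrt{zab})^{2N}-(z-a)^{2N}-(z-b)^{2N}+(z-1)^{2N}+(1-a)^N(1-b)^N .$$
When $\xi+\eta=0$ we have $z=1$ and $a=b$, so $\Psi=0$. Also, $\Psi$ is smooth, has bounded gradient, and vanishes to order at least $4N$ at the origin. The mean value theorem therefore gives
$$|\Psi(\xi,\eta)|\le C|\xi+\eta|\,(|\xi|+|\eta|)^{2\tau},\qquad 0\le2\tau\le4N-1 .$$
Now $(|\xi|+|\eta|)^2\le C(1+|\xi|)(1+|\eta|)(1+|\xi+\eta|)^2$, and $\hat\phi$ decreases rapidly. By Young's inequality, (3.7) is at most $Cs^{\tau+1/2}\|y\|_\tau^2$ in absolute value, where $\|\cdot\|_\tau$ is the $L^2$ Sobolev norm of order $\tau$.

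We claim that $\|\chi u\|_\tau\le C(\chi,\tau)$ for every $\chi\in C_c^\infty$ and $\tau=0,\frac14,\frac12,\dots$, up to the first value exceeding $k/2+1$. This is clear for $\tau=0$. Assume it for some $\tau\le k/2+1$, and fix $\chi$. Choose $\phi\ge0$ equal to one on the support of $\chi$, and $\chi'\in C_c^\infty$ equal to one near the support of $\phi$. Put $y=\chi'u$.

By Gaussian tail bounds, $G_s[y]=G_s[y]-G_s[u]=O(e^{-1/(Cs)})$ on the support of $\phi$. Thus (3.7) yields
$$\|\chi(I-T_{2s})^Ny\|_0\le Cs^{\tau/2+1/4},\qquad 0<s\le1 .$$
The difference $\chi u-\chi(I-T_{2s})^Ny$ is a linear combination of the functions $\chi T_{2js}y$, $1\le j\le N$. Its Sobolev norm of any order $\ell$ is at most $C_\ell s^{-\ell/2}$. Hence the $L^2$ norm of $\widehat{\chi u}$ outside $B(0,K)$ is at most
$$Cs^{\tau/2+1/4}+C_\ell(K\sqrt s)^{-\ell}.$$
Take $\sqrt s=K^{\epsilon-1}$ with $\epsilon$ small, and then $\ell$ large. The bound becomes $O(K^{-\tau-1/3})$. Summing over dyadic $K$ proves the claim for $\tau+\frac14$.

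By Sobolev embedding, $u$ agrees almost everywhere on the unit ball with a $C$-Lipschitz function. The hypothesis also holds for $u(\lambda\,\cdot)$, for every $\lambda>0$. So $u$ is $(C/\lambda)$-Lipschitz on $B(0,\lambda)$. Let $\lambda\to\infty$. $\square$

In the next two propositions, $1\le k\le d-1$ is an integer. We write $\mathcal E_k=\mathcal E(k,c_k)$, where $c_k=\frac k2\log(2\pi e)$ is the constant of Lebesgue measure on a $k$-dimensional subspace. Every equalizer of value $k$ with the origin in its support has a multiple in $\mathcal E_k$.

**Proposition 3.3.** *Suppose the support $S$ of $\nu\in\mathcal E_k$ lies within a bounded distance of a $k$-dimensional subspace $V$. Then $\nu$ is flat.*

*Proof.* Write points as $x=(v,w)$ or $h=(h_1,h_2)$ in $V\times V^\perp$. Let $\varphi_s$ be the $N(0,sI_k)$ density, and put
$$f_s(v)=\int\varphi_s(v-h_1)\,\nu(dh),\qquad g_s(v)=\frac1{f_s(v)}\int h_2\,\varphi_s(v-h_1)\,\nu(dh).$$
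The functions $g_s$ are uniformly bounded. Let $\delta(s)=\sup_v|f_s(v)-1|$.

*Step 1: $\delta(s)\to0$ as $s\to\infty$.* Let $x_j\in S$ and $\lambda_j\to\infty$. Every limit of $\lambda_j^{-k}\nu_{x_j,\lambda_j}$ belongs to $\mathcal E_k$ and is supported in $V$. By Lemma 3.1(c), it is Lebesgue measure on $V$.

It follows that all points of $V$ lie within a bounded distance of $P_VS$. Otherwise, take $v_j$ at distance $\lambda_j\to\infty$ from $P_VS$, and $x_j\in S$ with $|P_Vx_j-v_j|\le2\lambda_j$. A limit as above would vanish on an open ball of $V$, which is impossible.

Given any $v_j\in V$ and $s_j\to\infty$, we can now choose $x_j\in S$ with $P_Vx_j-v_j$ bounded. Taking $\lambda_j=\sqrt{s_j}$ shows that $f_{s_j}(v_j)\to1$.

*Step 2: expansion of the equalizer identity.* Let $x=(v,w)\in S$, $s\ge1$ and $Z=(Z',Z'')$. Let $\langle\cdot\rangle$ now denote expectation under the probability measure proportional to $\varphi_s(v+\sqrt sZ'-h_1)\nu(dh)$. The identity $H(x,\sqrt s)=c_k+\frac k2\log s$ reads
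$$T_s(\log f_s)(v)+E\log\Big\langle\exp\Big\{\frac{Z''\cdot(h_2-w)}{\sqrt s}-\frac{|h_2-w|^2}{2s}\Big\}\Big\rangle=0 .$$
Since $h_2-w$ is bounded, Taylor's formula in $s^{-1/2}$ shows that the second logarithm equals
$$\frac{Z''\cdot\langle h_2-w\rangle}{\sqrt s}+\frac{\langle(Z''\cdot(h_2-\langle h_2\rangle))^2\rangle-\langle|h_2-w|^2\rangle}{2s}+O\big(s^{-3/2}(1+|Z''|)^3\big).$$
Its mean over $Z''$ is $-|\langle h_2\rangle-w|^2/(2s)+O(s^{-3/2})$, and $\langle h_2\rangle=g_s(v+\sqrt sZ')$. Hence, uniformly on $S$,
$$2s\,T_s(\log f_s)(v)=T_s|g_s|^2(v)-2w\cdot T_sg_s(v)+|w|^2+O(s^{-1/2}). \tag{3.8}$$

For large $s$, $T_s\log f_s=f_{2s}-1+O(\delta(s)^2)$. So $|f_{2s}-1|\le C\delta(s)^2+C/s$ on $P_VS$. Moreover $|\nabla f_{2s}|=|\nabla T_s(f_s-1)|\le C\delta(s)/\sqrt s$. By Step 1,
$$\delta(2s)\le\delta(s)/4+C/s$$
for all large $s$. Iteration gives $\delta(s)=O(1/s)$, and (3.8) becomes
$$2s\{f_{2s}(v)-1\}=T_s|g_s|^2(v)-2w\cdot T_sg_s(v)+|w|^2+O(s^{-1/2}). \tag{3.9}$$

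*Step 3: passage to the limit.* Map the measures $\lambda^{-k}\nu$, $\lambda^{-k}h_2\,\nu$ and $\lambda^{-k}|h_2|^2\nu$ to $V$ by $h\mapsto h_1/\lambda$. Along some sequence $\lambda\to\infty$ they converge to $dv$, $u\,dv$ and $q\,dv$, with $u$ and $q$ bounded. For each $s>0$, $g_{\lambda^2s}(\lambda\,\cdot)$ then converges boundedly to $T_su$.

The functions $\omega^\lambda_s(v)=\lambda^2\{f_{\lambda^2s}(\lambda v)-1\}$ are bounded by $C/s$ for large $\lambda$, and satisfy $\omega_t^\lambda=T_{t-s}\omega_s^\lambda$. They are therefore equicontinuous for each $s$. Along a further subsequence they converge locally uniformly, for every $s>0$, to functions with $\omega_t=T_{t-s}\omega_s$.

Replace $s$ by $\lambda^2s$ in (3.9), and integrate against $\phi(v/\lambda)\lambda^{-k}\nu(dx)$ for $\phi\in C_c(V)$. In the limit,
$$2s\,\omega_{2s}=T_s|T_su|^2-2u\cdot T_{2s}u+q\quad\text{almost everywhere.}$$
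Thus (3.6) holds. By Lemma 3.2, $u$ is constant and $q=|u|^2$, so $\omega_s=0$.

Finally, fix $(v,w)\in S$ and take $s=\lambda^2$ in (3.9). The left side tends to $2\omega_2(0)=0$, and the right side tends to $|u-w|^2$. So $w=u$ throughout $S$. As $0\in S$, we get $S\subset V$, and Lemma 3.1(c) applies. $\square$

To measure distance from flatness, let $\bar\nu$ be the probability measure proportional to $e^{-|h|^2/2}\nu(dh)$, and put
$$\Delta(\nu)=\min_{\dim V=k}d_{BL}\big(\bar\nu,N(0,P_V)\big).$$
This is continuous in $\nu$, and vanishes exactly when $\nu$ is flat of dimension $k$.

**Proposition 3.4.** *There is an $\epsilon_0>0$ such that every $\nu\in\mathcal E_k$ with $\Delta(\nu_{0,\lambda})\le\epsilon_0$ for all $\lambda\ge1$ is flat.*

*Proof.* Take a sequence $\lambda\to\infty$ along which $\nu^\lambda=\lambda^{-k}\nu_{0,\lambda}\to\mu\in\mathcal E_k$. Then $\Delta(\mu)\le\epsilon_0$. Put
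$$\Gamma=E\nabla^2\Lambda_\mu(Z)=E\,m_\mu(Z)Z^T,$$
with eigenvalues $\gamma_1\ge\dots\ge\gamma_d\ge0$. Bessel's inequality, which here is the Cramér–Rao inequality, gives
$$\textstyle\sum_i\gamma_i^2\le E|m_\mu(Z)|^2=k . \tag{3.10}$$

The functions $H_\lambda(y)=E\Lambda_{\nu^\lambda}(y+Z)-|y|^2/2$ converge locally uniformly with all derivatives. This follows from Lemma 2.1 on differentiating the Gaussian density. Their Hessians at the origin tend to $\Gamma-I$. For $x\in S=\operatorname{supp}\nu$ we have $H_\lambda(x/\lambda)=H_\lambda(0)$, so Taylor's formula gives
$$2\lambda\nabla H_\lambda(0)\cdot x\to x^T(I-\Gamma)x .$$
Linear forms that converge on $S$ converge on its span. Hence, for some vector $b$,
$$x^T(I-\Gamma)x=b\cdot x\ \text{ on }S,\qquad x^T(I-\Gamma)x=0\ \text{ on }\operatorname{supp}\mu , \tag{3.11}$$
where the second identity follows from the first by rescaling.

Use coordinates in an orthonormal eigenbasis of $\Gamma$. If $\epsilon_0$ is small enough, $\operatorname{supp}\mu$ contains a point $x$ with $x_k^2>k\sum_{i<k}x_i^2$. To see this, consider any sequence $\mu_j\in\mathcal E_k$ with $\Delta(\mu_j)\to0$. Along a subsequence, $\mu_j$ tends to Lebesgue measure on some $V$, the matrices $\Gamma_j$ tend to $P_V$, and their $k$th eigenvectors tend to a unit vector of $V$. That vector is a limit of points of $\operatorname{supp}\mu_j$, and these points eventually have the required property.

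Suppose $\gamma_k<1$. By (3.10), $\sum_{i\le k}\gamma_i\le k$, so $\gamma_1-1\le(k-1)(1-\gamma_k)$. At the point $x$ just found,
$$0=\sum_i(\gamma_i-1)x_i^2\le(1-\gamma_k)\Big\{(k-1)\sum_{i<k}x_i^2-x_k^2\Big\}<0,$$
a contradiction. Thus $\gamma_k\ge1$, and (3.10) forces $\Gamma=P_W$ for a $k$-dimensional subspace $W$.

By (3.11) and Lemma 3.1(c), $\operatorname{supp}\mu=W$. Also $b\cdot x=|P_{W^\perp}x|^2\ge0$ on $S$. Rescaling gives $b\cdot x\ge0$ on $W$, so $b\perp W$. Consequently $|P_{W^\perp}x|\le|b|$ on $S$, and Proposition 3.3 applies. $\square$

We can now prove the main result of the paper.

**Theorem 3.1.** *Let $\Pi$ be any prior on $\mathbb R^d$. For $\Pi$-almost every $\theta$, the normalized risk $R_n(\theta)$ has a finite limit if and only if $\Pi$ is flat at $\theta$. The limit is then the dimension $k\in\{0,1,\dots,d\}$ of the tangents.*

*Proof.* If $\Pi$ is flat at $\theta$ of dimension $k$, then $R_n(\theta)\to k$ by Lemma 2.1.

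For the converse, take $\theta$ as in Proposition 3.2. All tangents are equalizers of some integer value $k$, and one is flat. If $k=0$, every tangent has $m_\nu\equiv0$ and is a point mass at the origin. If $k=d$, Lemma 3.1(c) applies. So let $1\le k\le d-1$.

The function $\psi(\rho)=\Delta(\Pi_{\theta,\rho})$ is continuous, and tends to zero along radii $\rho'_j\downarrow0$ that produce a flat tangent. Suppose some tangent is not flat. Then $\limsup_{\rho\downarrow0}\psi(\rho)>\epsilon$ for some $\epsilon\in(0,\epsilon_0]$. For large $j$, let $\rho_j$ be the largest radius below $\rho_j'$ with $\psi(\rho_j)=\epsilon$. Then $\psi\le\epsilon$ on $[\rho_j,\rho_j']$. Dilations of flat measures are flat, so $\rho_j'/\rho_j\to\infty$.

A tangent $\nu$ along the radii $\rho_j$ therefore has $\Delta(\nu)=\epsilon$, and $\Delta(\nu_{0,\lambda})\le\epsilon_0$ for all $\lambda\ge1$. This contradicts Proposition 3.4. $\square$

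## 4. Bayes estimators and the bootstrap

As in [4], we use the paired bootstrap. Draw $n$ pairs $(Y_i^*,x_i^*)$ with replacement from the data, and compute the posterior mean $\hat\theta_n^*$ with the same prior. It may be defined arbitrarily if the resampled design is singular. Let $L_n$ be the distribution of $\sqrt n(\hat\theta_n-\theta)$ under $\theta$, and let $L_n^*$ be the conditional distribution of $\sqrt n(\hat\theta_n^*-\hat\theta_n)$.

Formula (2.2) holds for $\hat\theta_n^*$, with $Q_n^*=n^{-1}\sum x_i^*x_i^{*T}$ and $Z_n^*=n^{-1/2}\sum x_i^*(Y_i^*-x_i^{*T}\theta)$. Convergence of $Q_n$ implies $\max_{i\le n}|x_i|^2/n\to0$. Hence the entries of $Q_n^*$ have variances tending to zero, and $n^{-1}\sum x_ix_i^Te_i^2\to I$ in probability. The Lindeberg sums $n^{-1}\sum|x_ie_i|^21\{|x_ie_i|>\epsilon\sqrt n\}$ also tend to zero in mean. Therefore, in probability,
$$Q_n^*\to I,\qquad \mathcal L(Z_n^*-Z_n\mid\text{data})\Rightarrow N(0,I). \tag{4.12}$$

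The next theorem has no exceptional set.

**Theorem 4.1.** *Fix any $\theta$ at which $\{L_n\}$ is tight. The following are equivalent.*

(i) *$\Pi$ is flat at $\theta$.*

(ii) *The bootstrap is consistent: $d_{BL}(L_n^*,L_n)\to0$ in probability.*

(iii) *$d_{BL}(L_n,N_n)\to0$ for some normal distributions $N_n$, possibly degenerate.*

(iv) *The Bernstein–von Mises property holds: if $\vartheta$ is drawn from the posterior, then $d_{BL}\big(\mathcal L(\sqrt n(\hat\theta_n-\vartheta)\mid\text{data}),L_n\big)\to0$ in probability.*

*When these hold, one may take $N_n=N(0,P_{V_n})$ for subspaces $V_n$ of a fixed dimension.*

*Proof.* By Proposition 3.1, $\Pi$ is doubling at $\theta$. Take any subsequence along which the radii $n^{-1/2}$ produce a tangent $\nu$, and write $m=m_\nu$. Lemma 2.1, (4.12) and the extended continuous mapping theorem give three conclusions.

- $L_n$ converges to the distribution of $m(Z)$.
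- $L_n^*$ is within $o_P(1)$ of the distribution of $m(z+Z)-m(z)$, evaluated at $z=Z_n$.
- The conditional distribution in (iv) is within $o_P(1)$ of that of $m(z)-h$, evaluated at $z=Z_n$. Here $h$ has distribution proportional to $e^{z\cdot h-|h|^2/2}\nu(dh)$.

If $\nu$ is flat on $V$, all three distributions are $N(0,P_V)$. So (i) implies all the other assertions.

We next show that each of (ii)–(iv) makes $m$ affine for every tangent. Under (ii), continuity in $z$ shows that $m(z+Z)-m(z)$ has the same distribution for all $z$. In particular, $Em(z+Z)-m(z)$ is constant. Since $e^{-|\xi|^2/2}-1$ vanishes only at the origin, the Fourier transform of $m$ is supported there. Thus $m$ is a polynomial, and it has at most linear growth.

Under (iii), $m(Z)\sim N(a,\Sigma)$ for some $a$ and $\Sigma$. By [13], two gradients of convex functions that carry $N(0,I)$ to the same distribution agree almost everywhere. Hence $m(z)=a+\Sigma^{1/2}z$.

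Under (iv), the posterior covariance $\nabla^2\Lambda_\nu(z)$ does not depend on $z$, so again $m$ is affine.

When $m$ is affine, $\bar\nu$ is a normal distribution whose support contains the origin. So $\nu$ has a density proportional to $\exp(b\cdot h-h^TAh/2)$ on a linear subspace $V$. Polynomial growth forces $A$ to be positive semidefinite, and forces $b=0$ if $A=0$. Put $J(\nu)=\operatorname{tr}\nabla^2\Lambda_\nu(0)$. With traces taken on $V$,
$$J(\nu)=\operatorname{tr}(I+A)^{-1}\le\operatorname{tr}(I+A/4)^{-1}=J(\nu_{0,1/2}). \tag{4.13}$$
Equality holds only if $\nu$ is flat, and then $J(\nu)=\dim V$.

Consider the bounded sequence $J_j=J(\Pi_{\theta,2^{-j}})$. If it does not converge, there is a non-integer $\gamma$ with $J_j\ge\gamma>J_{j+1}$ infinitely often. A tangent along these indices satisfies $J(\nu)\ge\gamma\ge J(\nu_{0,1/2})$. Then (4.13) is an equality and $\gamma$ is an integer, a contradiction. So $J_j$ converges to some $k$, and (4.13) is an equality for every tangent along dyadic radii. These tangents are flat of dimension $k$, and all other tangents are dilations of them. $\square$

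Combining the two theorems shows that risk and resampling pose the same problem.

**Corollary 4.1.** *For every prior $\Pi$ and $\Pi$-almost every $\theta$, the normalized risk $R_n(\theta)$ has a finite limit if and only if $\hat\theta_n$ is root-$n$ consistent at $\theta$ and the paired bootstrap is consistent there.*

The subspaces $V_n$ in Theorem 4.1 are allowed to turn as $n$ grows. If they settle down, the prior is a model average.

**Theorem 4.2.** *Let $A$ be the set of $\theta$ at which $L_n$ converges weakly to some probability distribution. For $\Pi$-almost all $\theta\in A$, the limit is $N(0,P_{V(\theta)})$ for a subspace $V(\theta)$. Apart from a $\Pi$-null set, the points with $\dim V(\theta)=k$ lie on countably many $k$-dimensional Lipschitz graphs.*

*In the other direction, $\Pi(A)=1$ whenever $\Pi$ is a countable mixture of priors having densities on $C^1$ submanifolds.*

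*Proof.* On $A$ the prior is doubling, so Lemma 2.1 makes $n|\hat\theta_n-\theta|^2$ uniformly integrable. Hence $R_n(\theta)$ converges, and $\Pi$ is flat at almost all $\theta\in A$. Because $L_n$ converges, all tangents at such a point have the same support $V(\theta)$.

The covering uses a standard cone argument. Fix positive integers $D,M$ and a subspace $W$ from a countable dense family of $k$-dimensional subspaces. Let $E$ be the set of $\theta$ at which $\Pi$ is doubling with constant $D$ and, for all $\rho\le1/M$,
$$\Pi\{h\in B(\theta,2\rho):\operatorname{dist}(h-\theta,W)\ge\rho/4\}<D^{-3}\,\Pi(B(\theta,\rho)).$$
Each flat point of $A$ of dimension $k$ lies in one of these sets, as we see by choosing $\|P_W-P_{V(\theta)}\|<1/8$.

Let $\theta,\theta'\in E$ with $0<\rho=|\theta-\theta'|\le1/M$. If $\operatorname{dist}(\theta'-\theta,W)\ge\rho/2$, then
$$\Pi(B(\theta',\rho/4))<D^{-3}\Pi(B(\theta,\rho))\le D^{-3}\Pi(B(\theta',2\rho))\le\Pi(B(\theta',\rho/4)),$$
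which is impossible. So every subset of $E$ of diameter at most $1/M$ lies on a Lipschitz graph over $W$.

For the last assertion, let $\Pi_j$ be a component of the mixture, on a manifold of dimension $k$. It is absolutely continuous with respect to both $\Pi$ and surface measure. By differentiation of measures, $\rho^{-k}\Pi(B(\theta,\rho))$ has a positive finite limit at $\Pi_j$-almost all $\theta$, which gives doubling. By (T3), applied twice, the tangents of $\Pi$ at $\Pi_j$-almost all $\theta$ are flat on the tangent space of the manifold. Hence $L_n$ converges there. $\square$

**Remark 4.1.** Only (4.12) was used about the resampling plan. The results therefore hold also for the parametric bootstrap that draws from (2.1) at the unrestricted least squares estimate. In that case $Q_n^*=Q_n$ and $Z_n^*-Z_n\sim N(0,Q_n)$.

## 5. Some examples

Consider first the prior of [4]. Here $\theta=(\alpha,\beta)$, and $\Pi$ is an equal mixture of a normal distribution on the plane and a normal distribution on the line $\beta=0$. It is flat at every point, of dimension one on the line and two elsewhere. By Theorem 4.1, the paired bootstrap is consistent for the posterior mean at every fixed parameter. For a general prior, the same theorem gives the exact condition asked for in [4].

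The adaptive weights of [4, Remark 4.4] tend to $1/2$ when $\beta=0$. Averaging the restricted and unrestricted estimators of $\theta$ with such weights gives a normal limit whose covariance, in our coordinates, has eigenvalues $1$ and $1/4$. This is not a projection. By Theorem 4.1, the average is not asymptotically equivalent to the posterior mean under any fixed prior.

The exceptional set in Theorem 3.1 cannot be removed. Suppose $\Pi$ has a density proportional to $|\theta|^{a-d}$ near the origin, where $a>0$. Its tangent there is homogeneous of degree $a$, so (3.4) gives $R_n(0)\to a$. Thus every positive number is a limiting risk at a single point. Similarly, average standard normal priors on the two coordinate axes of the plane. Then $R_n(0)\to1$, but the tangent at the origin is not flat and the bootstrap fails there.

Finally, let $\Pi$ be the Cantor distribution on the line, and put $a=\log2/\log3$. At each point of the Cantor set, $\Pi(B(\theta,\rho))$ is of exact order $\rho^a$ for $\rho\le1$. So the risk is bounded, but no tangent is flat and the bootstrap fails. Since $H(\theta,\rho)=a\log\rho+O(1)$, identity (3.4) and Lemma 2.1 give
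$$\frac1{\log n}\sum_{j\le n}\frac{R_j(\theta)}{j}\to a ,$$
where the sum starts at any fixed large index. The risk thus converges in logarithmic average at every point of the Cantor set. By Theorem 3.1, it converges in the ordinary sense at almost none.

## 6. Discussion and conclusions

Under fixed-parameter asymptotics, the good properties of a Bayes estimator come together. At almost every point, a convergent risk, a valid bootstrap, asymptotic normality and agreement between the posterior and sampling distributions all express local flatness of the prior. Since a limiting distribution further requires a mixture of submodels, model averaging has a distinguished place among Bayes procedures. None of these statements is uniform in the parameter, so the negative results of [10, 14, 18] are unaffected.

Some issues remain open. We showed that an equalizer which is nearly flat at large scales is flat, and this suffices for Theorem 3.1. We do not know whether non-flat equalizers exist, apart from translates of flat measures; the analogous uniform measures of [15] do include a non-flat cone. The results on equalizers involve only the Gaussian limit experiment, so we expect the theorems to extend to smooth parametric models, but we have not proved this. Parameters of infinite dimension would need other ideas, because Proposition 3.2 rests on a reduction of dimension.
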